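# The Critical Variance of Thompson Sampling in Linear Cascading Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear cascading bandit, an agent recommends $K$ items, the user clicks on the first attractive one, and the attraction probabilities are linear in $d$ known features. Zong et al. proposed the algorithm CascadeLinTS for this problem and conjectured that its $n$-step regret is about $Kd\sqrt n$. The algorithm has one parameter, a variance $\sigma^2$. We show that this parameter has a critical value, $1+d/K$. Up to polylogarithmic factors in both the threshold and the rates, the worst-case regret is $\min\{n,\sigma d\sqrt{nK}\}$ above this value and $n$ below it. The best tuning therefore has regret $\tilde\Theta(\min\{n,d\sqrt{n(d+K)}\})$. It attains the conjectured rate when $K\ge\sqrt d$, and no tuning does so for polynomially shorter lists. We assume independent attractions, exact linearity, and features and parameters of norm at most one. The lower bounds use a fixed ground set and require $K\ge2$, $d\ge\log^9(nK)$, and a sufficiently large $n\ge d(d+K)$.

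## 1 INTRODUCTION

A recommender system usually presents a short list drawn from a large catalog. In the *cascade model* [5], the user reads this list from the top and leaves after the first click. *Cascading bandits* [10] are the problem of learning the best list from such clicks. To handle large catalogs, Zong et al. [16] modeled the attraction probability of an item as a linear function of $d$ features.

They proposed two algorithms. For CascadeLinUCB, they proved $\tilde O(Kd\sqrt n)$ regret in $n$ steps with lists of length $K$. Their experiments used the other algorithm, CascadeLinTS, which is a form of Thompson sampling. They conjectured that it has a similar bound, and suggested that it tolerates a wide range of its variance parameter $\sigma^2$. Later work obtained better bounds for optimistic algorithms [11, 12, 14] and analyzed a different Thompson sampling algorithm [15]. We are not aware of an earlier regret bound for CascadeLinTS itself.

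We determine how good such a bound can be. The answer is governed by
$$\sigma_c=\sqrt{1+d/K}.$$

We make three contributions. First, we construct problems where CascadeLinTS has nearly linear regret whenever $\sigma$ is polylogarithmically smaller than $\sigma_c$. The two terms of $\sigma_c^2$ come from two different failures. Second, we prove $\tilde O(\sigma d\sqrt{nK})$ regret whenever $\sigma$ is polylogarithmically larger than $\sigma_c$. This needs a new confidence bound, because the usual one requires $\sigma$ of order $\sqrt d$. Finally, we show that this regret bound is tight. The lower bounds hold for $K\ge2$, $d\ge\log^9(nK)$, and large $n\ge d(d+K)$. Together, the results show that the conjectured rate becomes attainable at list length about $\sqrt d$.

Section 2 reviews the model and the algorithm. Section 3 states the results, and Section 4 describes the hard problems. Section 5 discusses related work and Section 6 concludes. All proofs are in the Appendix.

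We write $\ell=\log(nK)$ and $\|x\|_M=\sqrt{x^\top Mx}$. The letters $c$ and $C$ denote positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$.

## 2 BACKGROUND

### 2.1 Linear Cascading Bandits

A *problem* consists of a finite ground set $E$ of $L\ge K$ items, known features $x_e\in\mathbb R^d$, and an unknown $\theta^*\in\mathbb R^d$. We require
$$\|x_e\|\le1,\qquad\|\theta^*\|\le1,\qquad\bar w(e):=x_e^\top\theta^*\in[0,1].$$
Distinct items may have the same features, and we call such items *copies*.

In step $t$, the agent recommends a list $A_t$ of $K$ distinct items. Item $e$ attracts the user with probability $\bar w(e)$, independently across items and steps. The agent *observes* the outcomes up to and including the first attractive item, or all $K$ outcomes if no item attracts. Let
$$f(A,w)=1-\prod_{e\in A}(1-w(e)),$$
and let $A^*$ maximize $f(\cdot,\bar w)$. The regret is
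$$R(n)=\mathbb E\sum_{t=1}^n\big[f(A^*,\bar w)-f(A_t,\bar w)\big].$$

### 2.2 Algorithm CascadeLinTS

Number the observations in the order in which they occur. Observation $i$ has item $e_i$ and outcome $y_i\in\{0,1\}$. With sums over the observations of the first $t$ steps, define
$$M_t=I+\sigma^{-2}\sum_ix_{e_i}x_{e_i}^\top,\qquad B_t=\sum_iy_ix_{e_i},\qquad\bar\theta_t=\sigma^{-2}M_t^{-1}B_t.$$
In step $t$, CascadeLinTS [16] draws $\theta_t\sim\mathcal N(\bar\theta_{t-1},M_{t-1}^{-1})$. It recommends the $K$ items with the largest *scores* $x_e^\top\theta_t$, in decreasing order. Our results hold for any tie-breaking rule.

We denote by $\mathcal R(\sigma)$ the supremum of $R(n)$ over all problems with the given $d$ and $K$. The parameter $\sigma$ may depend on $n$, $d$, and $K$.

## 3 THE CRITICAL VARIANCE

### 3.1 Regret Bounds

The upper bound holds for all $d$, $K$, and $L$.

**Theorem 1.** *If $n\ge3$ and $\sigma\ge9\ell^{3/2}\sigma_c$, then $\mathcal R(\sigma)\le C\ell\,\sigma d\sqrt{nK}$.*

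Neither the condition on $\sigma$ nor the rate can be improved by more than polylogarithmic factors.

**Theorem 2.** *There is an absolute constant $n_0$ such that the following holds for $K\ge2$, $d\ge\ell^9$, and $n\ge\max\{n_0,d(d+K)\}$.*

*(a) If $0<\sigma\le\ell^{-15}\sigma_c$, then $\mathcal R(\sigma)\ge n\ell^{-75}$.*

*(b) If $\sigma\ge\ell^{-15}\sigma_c$, then $\mathcal R(\sigma)\ge c\min\{n\ell^{-31},\sigma d\sqrt{nK}\}$.*

Since $\sigma_c\sqrt K=\sqrt{d+K}$ and $R(n)\le n$, we obtain the best possible rate.

**Corollary 1.** *Under the conditions of Theorem 2,*
$$\inf_{\sigma>0}\mathcal R(\sigma)=\tilde\Theta\Big(\min\big\{n,\ d\sqrt{n(d+K)}\big\}\Big).$$

### 3.2 Analysis and Discussion

The theorems have four consequences for the conjecture of Zong et al. The last three use the conditions of Theorem 2.

- If $K\ge\sqrt d$, then $\sigma=9\ell^{3/2}\sigma_c$ gives the conjectured $\tilde O(Kd\sqrt n)$ regret.
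- If $2\le K\le d^{1/2-\varepsilon}$ and $n=2d^3$, then every tuning exceeds $Kd\sqrt n$ by a factor $d^{\varepsilon-o(1)}$.
- The choice $\sigma=1$ from the experiments of [16] has nearly linear worst-case regret once $d\ge K\ell^{30}$.
- If $n\ge d^2(d+K)$, then every tuning loses a factor $\sqrt{d+K}$, up to logarithms, against the $\tilde O(d\sqrt n)$ bound of Liu et al. [12].

The logarithmic exponents are large and not optimized. The lower bounds describe scaling, and say nothing about the problem sizes in the experiments of [16].

We now outline the proof of Theorem 1. The standard analysis of Thompson sampling needs $\|\bar\theta_t-\theta^*\|_{M_t}=O(1)$. For $\sigma$ near $\sigma_c$, this can fail when many items are highly attractive. We instead bound the error by the estimator's own predictions. Let $S_t$ be the sum of the $K$ largest predicted probabilities, each clipped to $[0,1]$. We prove that
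$$\|\bar\theta_t-\theta^*\|_{M_t}^2\le1+40\ell^2(\sigma_c/\sigma)^2(1+S_t)$$
with high probability. If $S_t\le\ell$, the estimate is accurate. If $S_t>\ell$, the estimate predicts that some list is almost certain to be clicked, so it is already optimistic. In both cases, the sample is optimistic with constant probability.

Theorem 2 follows from the four problems below.

## 4 HARD PROBLEMS

In this section, $n\ge\max\{n_0,d(d+K)\}$. Vectors denoted by $v$ with a subscript are distinct standard basis vectors, and unused coordinates are zero. The first two problems are simple. The last two account for the terms $1$ and $d/K$ in $\sigma_c^2$.

### 4.1 Large Variance

Let
$$w=\min\Big\{\frac1{2K},\ \frac{\sigma d}{\sqrt{nK}},\ \frac{\sigma^2}{8d\ell}\Big\}.$$
For each $s\in\{0,1\}^d$, there are $K$ items with features $s/\sqrt d$. Every coordinate of $\theta^*$ is $w/\sqrt d$. The sampling noise keeps reversing the signs of these coordinates.

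**Proposition 1.** *If $\sigma\ge1/n$, then $R(n)\ge c\,nKw$.*

### 4.2 Very Small Variance

Let $w=1/(4K)$ and $\theta^*=wv_1+2wv_2$. There are $K$ items with features $v_1$ and $K$ items with features $v_2$. The algorithm may abandon the better group after one unlucky step.

**Proposition 2.** *If $d\ge2$ and $K\sigma^2\le\ell^{-2}$, then $R(n)\ge cn$.*

### 4.3 Long Lists

This problem has only $2K$ items and $O(\ell^8)$ nonzero coordinates. Let
$$m=\lceil\ell^7\rceil,\quad p=\ell^{-18},\quad\alpha=\ell^{-56}/K,\quad\lambda_j=4^j\ell^{48},\quad\kappa_j=\sigma/\sqrt{\lambda_j}.$$
The coordinates are $0$ and the pairs $(j,i)$ with $0\le j\le\lfloor\ell\rfloor$ and $1\le i\le m$. Let $G\le2\ell^8$ be the number of pairs, and set $\theta^*=2pv_0+G^{-1}\sum_{j,i}v_{ji}$.

| Type | Features | Number of items |
|---|---|---|
| popular | $\frac12v_0\pm\kappa_jv_{ji}$ | one for each pair and sign |
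| probe | $\ell^{-1}\kappa_jv_{ji}$ | one for each pair |
| target | $\alpha\sum_{j,i}v_{ji}$ | $K-3G$ |
| blank | $0$ | $K$ |

Clicks on popular items add noise to the coordinates $(j,i)$. A probe is shown when its coordinate looks positive, and its observations shrink that coordinate. Positive errors are thus corrected more than negative ones. The targets add up these biases and stay hidden. Scale $j$ supplies the bias at times near $\lambda_j$.

**Proposition 3.** *If $\min\{d,K\}\ge\ell^9$, $K\sigma^2\ge\ell^{-2}$, and $\sigma\le\ell^{-14}$, then $R(n)\ge cn\ell^{-74}$.*

### 4.4 Short Lists

Let
$$m=\lceil\ell^{20}K\sigma^2\rceil,\quad w=\frac{\ell^{10}\sigma^2}m,\quad a=\ell^{-6},\quad\kappa=\frac w{\sqrt{m(1-a)}},$$
$$N_*=\frac{\sigma^2ma}{\kappa^2},\quad\beta=\frac\sigma{\sqrt{N_*}},\quad\alpha=w\ell^{-9}.$$
The coordinates are $0$, $1$, and a block $u$ of size $m$. Let $\mathcal S$ be a finite $(1/m)$-net of the unit sphere of this block, consisting of unit vectors. Set $g=v_0/4$ and $\theta^*=4wv_0+\frac12v_1$.

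| Type | Features | Number of items |
|---|---|---|
| anchor | $3g$ | $\lceil K/2\rceil$ |
| target | $2g+\alpha v_1$ | $\lfloor K/2\rfloor$ |
| safe | $2g$ | $K$ |
| probe | $g+\beta v_1+\kappa s$ | $K$ for each $s\in\mathcal S$ |

The algorithm chooses probes that align with its error in block $u$. Least squares compensates by lowering coordinate $1$, because the anchors determine coordinate $0$. After about $N_*$ probe observations, the safe items take over. The error in coordinate $1$ is then never corrected.

**Proposition 4.** *If $K\ge2$ and $\ell^{-2}\le K\sigma^2\le d\ell^{-21}$, then $R(n)\ge cn\ell^{-19}$.*

## 5 RELATED WORK

For optimistic algorithms, Li and Zhang [11] improved the bound of [16] to $\tilde O(d\sqrt{nK})$. Variance-weighted regression gives $\tilde O(\sqrt{nd(d+K)})$ for large $n$ [14], and later $\tilde O(d\sqrt n)$ [12]. Vial et al. [14] identified attraction probabilities of order $1/K$ as the difficult regime. They also proved a lower bound for the tabular algorithm CascadeUCB1. We use their scaling, but our lower bound concerns a linear algorithm and covers all of its tunings.

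The closest upper bound is due to Zhong et al. [15], for a Thompson sampling algorithm that differs from CascadeLinTS. As tabulated in [14], it is $\tilde O(\sqrt{nd^2K^3\min\{d,\log L\}})$. Theorem 1 improves its $L$-independent form by a factor of order $K\sqrt{\min\{d,K\}}$.

For ordinary linear bandits, Thompson sampling with inflated variance has $\tilde O(d^{3/2}\sqrt n)$ regret [3, 4]. Our Lemma 2 adapts the minimum-width argument of Agrawal and Goyal [4] and the convexity argument of Abeille and Lazaric [3]. Inflation is unnecessary on suitably smooth and strongly convex action sets [2]. Whether it is needed on general fixed action sets is posed as open in [17]. Theorem 2 shows that it is needed in the cascading problem with $K\ge2$.

The closest lower bound is that of Hamidi and Bayati [9]. They show that uninflated linear Thompson sampling can fail, using action sets that change over time. We borrow their idea of adding up small adaptivity biases over many coordinates. The negative bias of adaptively collected data is well known [13]. In our problems the ground set is fixed, so the algorithm's own choices must create and maintain the bias. Foster and Krishnamurthy [7] showed that least squares can suffer from a few observations of high variance. The popular items in Section 4.3 exploit the same weakness.

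## 6 CONCLUSIONS

Under the conditions of Theorem 2, CascadeLinTS has critical variance $1+d/K$ and best worst-case regret $\min\{n,d\sqrt{n(d+K)}\}$, both up to polylogarithmic factors.

Several questions remain open. We do not locate the transition within its polylogarithmic window, which contains $\sigma=1$ when $K\ge d$. Two of our problems have very large ground sets, so better rates may hold when $L$ is polynomial in $d$. Finally, our lower bounds do not cover algorithms that change $\sigma$ over time or reweight their observations.

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] M. Abeille, D. Janz, and C. Pike-Burke. When and why randomised exploration works (in linear bandits). ALT, 2025.

[3] M. Abeille and A. Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.

[4] S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.

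[5] N. Craswell, O. Zoeter, M. Taylor, and B. Ramsey. An experimental comparison of click position-bias models. WSDM, 2008.

[6] V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.

[7] D. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. NeurIPS, 2021.

[8] D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

[9] N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

[10] B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. ICML, 2015.

[11] S. Li and S. Zhang. Online clustering of contextual cascading bandits. AAAI, 2018.

[12] X. Liu, J. Zuo, S. Wang, J. Lui, M. Hajiesmaili, A. Wierman, and W. Chen. Contextual combinatorial bandits with probabilistically triggered arms. ICML, 2023.

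[13] X. Nie, X. Tian, J. Taylor, and J. Zou. Why adaptively collected data have negative bias and how to correct for it. AISTATS, 2018.

[14] D. Vial, S. Sanghavi, S. Shakkottai, and R. Srikant. Minimax regret for cascading bandits. NeurIPS, 2022.

[15] Z. Zhong, W. C. Cheung, and V. Tan. Thompson sampling algorithms for cascading bandits. JMLR, 2021.

[16] S. Zong, H. Ni, K. Sung, N. R. Ke, Z. Wen, and B. Kveton. Cascading bandits for large-scale recommendation problems. UAI, 2016.

[17] Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

# Appendix

## A Proof for Theorem 1

### A.1 Notations

Let $w_i=\bar w(e_i)$ and $\eta_i=y_i-w_i$. A quantity indexed by $i$ is *predictable* if it is determined by what happens before $y_i$ is revealed, including the current sample. Given this information, $y_i$ is Bernoulli with mean $w_i$.

Let $[z]_a^b$ denote $z$ clipped to $[a,b]$. Define
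$$w_\theta(e)=[x_e^\top\theta]_0^1,\qquad F(\theta)=\max_Af(A,w_\theta),\qquad S_t=\max_A\sum_{e\in A}w_{\bar\theta_t}(e).$$
The list $A_t$ attains $F(\theta_t)$. Let $\mathcal E_t$ be the event
$$\|\bar\theta_t-\theta^*\|_{M_t}^2\le1+\sigma^{-2}\min\{22d\ell,\ 40\ell^2\sigma_c^2(1+S_t)\}.$$
Set $\gamma=\sqrt{d+1}+\sqrt d+\sqrt{2\log(30n)}$. Let $\mathrm{obs}(A)$ be the random set of items observed when $A$ is recommended. The *width* of $A$ is
$$W_t(A)=\mathbb E\min\Big\{1,\ \gamma\sum_{e\in\mathrm{obs}(A)}\|x_e\|_{M_{t-1}^{-1}}\Big\},$$
where only $\mathrm{obs}(A)$ is averaged. We write $\mathbb E_t$ for expectation given the first $t-1$ steps.

### A.2 Regret Decomposition

**Lemma 1.** *If $\|\theta-\theta^*\|_{M_{t-1}}\le\gamma$, then $|f(A,w_\theta)-f(A,\bar w)|\le2W_t(A)$ for every list $A$.*

*Proof.* Generate the attractions under $w_\theta$ and $\bar w$ from common uniform variables. If item $e$ is in position $k$, the two outcomes there differ with probability $\delta_k=|w_\theta(e)-\bar w(e)|\le\gamma\|x_e\|_{M_{t-1}^{-1}}$. This event is independent of whether position $k$ is observed under $\bar w$. The rewards agree unless the outcomes differ at an observed position.

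Let $k_0$ be the first position with $\delta_1+\dots+\delta_{k_0}\ge1$, or $\infty$ if there is none. The rewards differ with probability at most
$$\sum_{k<k_0}\delta_kP(k\text{ observed})+P(k_0\text{ observed}).$$
Each of these two terms is at most $W_t(A)$. ∎

**Lemma 2.** *On $\mathcal E_{t-1}$,*
$$\mathbb E_t[f(A^*,\bar w)-f(A_t,\bar w)]\le82\,\mathbb E_tW_t(A_t)+2/n.$$

*Proof.* Let
$$\mathcal O=\{\theta:F(\theta)\ge f(A^*,\bar w)-1/n\},\qquad\mathcal B=\{\theta:\|\theta-\theta^*\|_{M_{t-1}}\le\gamma\}.$$
The set $\mathcal O$ contains a point within $M_{t-1}$-distance $\sqrt2$ of $\bar\theta_{t-1}$. If $S_{t-1}\le\ell$, then $\theta^*$ is such a point, because $\sigma^2\ge80\ell^3\sigma_c^2$. Otherwise $F(\bar\theta_{t-1})\ge1-e^{-\ell}\ge1-1/n$, and $\bar\theta_{t-1}$ itself is such a point.

The function $z\mapsto-\log(1-[z]_0^1)$ is convex, with value $+\infty$ for $z\ge1$. Hence $-\log(1-F)$ is convex, and the complement of $\mathcal O$ is open and convex. By separation, $\mathcal O$ contains a closed halfspace that contains the point above. Thus $\theta_t\in\mathcal O$ with probability at least $\Phi(-\sqrt2)>0.078$, where $\Phi$ is the standard normal distribution function.

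On $\mathcal E_{t-1}$, we also have $\|\bar\theta_{t-1}-\theta^*\|_{M_{t-1}}\le\sqrt{d+1}$. Gaussian concentration gives $P(\theta_t\notin\mathcal B)\le1/(30n)$. Therefore $P(\theta_t\in\mathcal O\cap\mathcal B)\ge1/20$.

Among the lists that attain $F(\theta')$ for some $\theta'\in\mathcal O\cap\mathcal B$, let $A'$ have the smallest width. Then $W_t(A')\le20\,\mathbb E_tW_t(A_t)$. If $\theta_t\in\mathcal B$, Lemma 1 gives
$$f(A_t,\bar w)\ge f(A',w_{\theta_t})-2W_t(A_t)\ge F(\theta')-4W_t(A')-2W_t(A_t).$$
Use $\theta'\in\mathcal O$ and take expectations. ∎

### A.3 Worst-Case Bound on the Widths

**Lemma 3.** $\mathbb E\sum_tW_t(A_t)\le2\gamma\sigma\sqrt{nKd\ell}$.

*Proof.* This is the potential argument of [1, 6]. Let $z_t$ be the sum of $\sigma^{-2}\|x_e\|^2_{M_{t-1}^{-1}}$ over the items observed in step $t$. Since $\det M_t\ge(1+z_t)\det M_{t-1}$,
$$\sum_t\min\{1,z_t\}\le2\log\det M_n\le2d\log(1+nK)\le4d\ell.$$
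By Cauchy–Schwarz and $\gamma\sigma\ge1$, the quantity averaged in $W_t(A_t)$ is at most $\gamma\sigma\sqrt{K\min\{1,z_t\}}$. Apply Cauchy–Schwarz again, over $t$. ∎

### A.4 Bound on the Failure Probability

**Lemma 4.** *If $\sigma\ge1$, then all events $\mathcal E_t$, $t\le n$, hold with probability at least $1-n^{-2}$.*

*Proof.* Let $N=nK$. The vector $\bar\theta_t$ minimizes $\sum_i(y_i-x_{e_i}^\top\theta)^2+\sigma^2\|\theta\|^2$. Comparison with $0$ gives $\|\bar\theta_t\|\le\sqrt n$. Clipping a prediction can only reduce its squared loss, so comparison with $\theta^*$ gives
$$\sigma^2\|\bar\theta_t-\theta^*\|_{M_t}^2\le\sigma^2+\sum_i\big[(y_i-w_i)^2-(y_i-w_{\bar\theta_t}(e_i))^2\big].\tag{1}$$

*Layers.* For an interval $[a,b]\subseteq[0,1]$, define
$$g_i^{a,b}(z)=(y_i-[w_i]_a^b)^2-(y_i-[z]_a^b)^2.$$
This is the integral of $2(y_i-s)$ from $[w_i]_a^b$ to $[z]_a^b$. For any partition of $[0,1]$ into intervals, which we call layers, the summand in (1) is therefore the sum of $g_i^{a,b}(w_{\bar\theta_t}(e_i))$ over the layers.

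Let $z$ be predictable, and put $w'=[w_i]_a^b$, $\delta=[z]_a^b-w'$, and $\lambda=1/(4b)$. Then $g_i^{a,b}(z)=2\delta(y_i-w')-\delta^2$, $\delta(w_i-w')\le0$, and $|2\lambda\delta|\le1$. Conditionally on the past,
$$\mathbb Ee^{\lambda g_i^{a,b}(z)}\le e^{-2\lambda\delta w'-\lambda\delta^2}\big(1+w'(e^{2\lambda\delta}-1)\big)\le e^{(4\lambda w'-1)\lambda\delta^2}\le1.$$
Consider a family of at most $N^k$ predictable sequences $(z_i)$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-N^{-2}$, all partial sums for all members satisfy
$$\sum_ig_i^{a,b}(z_i)\le4b(k+2)\ell.\tag{2}$$
Changing every $z_i$ by at most $1/N$ changes such a sum by at most $2$.

*Two kinds of families.* Let $J=\lceil\log_2K\rceil\le\min\{K-1,2\ell\}$.

For each layer $[0,2^{-j}]$ with $0\le j\le J$, use the sequences $w_\theta(e_i)$, where $\theta$ ranges over a $(1/N)$-net of the ball of radius $\sqrt n$. There are at most $N^{3d}$ of them.

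For each layer $[2^{-j},2^{1-j}]$ with $1\le j\le J$, and each $0\le r<K$, use a second family. A member is specified by $r$ pairs $(i_h,q_h)$, with $i_h\in\{1,\dots,N\}$ and $q_h\in\{1/N,\dots,1\}$. It sets $z_i=q_h$ for the first $h$ with $i_h\le i$ and $e_{i_h}=e_i$. If there is no such $h$, it sets $z_i=0$. These sequences are predictable, and there are at most $N^{2r}$ of them.

In total there are at most $K^2$ families. So (2) holds for all of them with probability at least $1-n^{-2}$.

*Summation.* The single layer $[0,1]$ bounds the sum in (1) by $20d\ell+2\le22d\ell$.

For the other bound, let $b$ be the smallest of $1,\frac12,\dots,2^{-J}$ that is at least $S_t/K$. Then $b\le2(1+S_t)/K$, and the layer $[0,b]$ contributes at most $40(1+S_t)d\ell/K+2$.

Consider a higher layer $[a,2a]$. Let $r$ be the number of observed items with $w_{\bar\theta_t}(e)>a$. Since $a\ge S_t/K$, we have $r<K$ and $ra\le S_t$. Identify these items by their first observations and round their predictions up to multiples of $1/N$. All other predictions are clipped to $a$. By (2), the layer contributes at most $16S_t\ell+16a\ell+2$.

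The higher layers together contribute at most $32S_t\ell^2+20\ell$. The total is at most $40\ell^2\sigma_c^2(1+S_t)$. ∎

### A.5 Conclude the Proof

Lemmas 2–4 give $R(n)\le164\gamma\sigma\sqrt{nKd\ell}+3$. Since $\gamma\le C\sqrt{d\ell}$, Theorem 1 follows. ∎

## B Proof for Theorem 2

### B.1 Notations and Tools

Asymptotic notation refers to $n\to\infty$, uniformly in the other parameters. Since $K\le n$, we have $\ell\le2\log n$. Define $\xi_t=\sigma^{-2}\sum_i\eta_ix_{e_i}$, with the sum over the first $t$ steps. Then
$$\bar\theta_t-\theta^*=M_t^{-1}(\xi_t-\theta^*).\tag{3}$$

In all four problems, the attraction probabilities in any list sum to at most $1/2$. Replacing suboptimal items by optimal ones, one at a time, gives
$$f(A^*,\bar w)-f(A,\bar w)\ge\tfrac12\Big(\sum_{e\in A^*}\bar w(e)-\sum_{e\in A}\bar w(e)\Big).\tag{4}$$

If $D\succeq I$ and $\|D^{-1/2}MD^{-1/2}-I\|\le\epsilon\le1/2$, then the Neumann series gives, for every vector $z$,
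$$\|M^{-1}z-D^{-1}z\|\le2\epsilon\|z\|_{D^{-1}},\qquad\|z\|_{M^{-1}}\le2\|z\|_{D^{-1}}.\tag{5}$$

We use two standard concentration bounds. Each application fails with probability at most $n^{-5}$.

- *Freedman's inequality* [8]. Let $b_i$ be predictable, with $|b_i|\le b$ and $\sum_{i:b_i\ne0}w_i\le V$, where $b$ and $V\ge\ell$ are deterministic. Then all partial sums of $\sum_ib_i\eta_i$ are $O(b\sqrt{V\ell})$. When the conditions on $b_i$ are established during a proof, we apply the inequality to coefficients that are set to zero whenever a condition would fail.
- *Gaussian bounds.* If $\zeta\sim\mathcal N(0,\Sigma)$ and $z$ is fixed, then $|z^\top\zeta|=O(\sqrt\ell)\|z\|_\Sigma$. If $\Sigma\preceq I$, then $\|\zeta\|=\sqrt{\operatorname{tr}\Sigma}+O(\sqrt\ell)$. We apply these to the sampling noise, conditionally on the past.

Each proof uses at most $n^3$ applications. We assume that all of them hold, which excludes an event of probability at most $n^{-2}$.

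The next lemma is based on a standard recursion [6].

**Lemma 5.** *Suppose $\sigma\ge1/n$ and $\bar w(e)\le q$ for all $e$. Restrict $\xi_t$ and $M_t$ to any fixed $k$ coordinates. With probability at least $1-\delta$, for all $t\le n$,*
$$\|\xi_t\|^2_{M_t^{-1}}\le\frac{4k\ell q}{\sigma^2\delta}.$$

*Proof.* Consider one observation, with restricted features $x$, that changes $M$ to $M'$. Since $M'\succeq M$, the conditional expected increase of $\|\xi\|^2_{M^{-1}}$ is at most
$$\frac q{\sigma^4}\|x\|^2_{M'^{-1}}=\frac q{\sigma^2}\Big(1-\frac{\det M}{\det M'}\Big)\le\frac q{\sigma^2}\log\frac{\det M'}{\det M}.$$
Also, $\log\det M\le k\log(1+n^3K)\le4k\ell$. Hence $\|\xi\|^2_{M^{-1}}+q\sigma^{-2}(4k\ell-\log\det M)$ is a nonnegative supermartingale. Apply the maximal inequality. ∎

**Lemma 6.** *Let $Y_N$ count the successes among the first $N$ of a sequence of binary outcomes with conditional means at least $0.9p$. Suppose the first success occurs by index $1/(2p)$. Then, with conditional probability at least $1/2$, from that index on,*
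$$Y_N\ge\max\{1,pN/2\}\ge\sqrt{pN/2}.$$

*Proof.* Since $0.9(1-e^{-1})>1/2$, the process $\exp(pN/2-Y_N)$ is a supermartingale. At the first success it is at most $e^{-3/4}<1/2$. It therefore reaches $1$ afterwards with probability at most $1/2$. ∎

### B.2 Proof of Proposition 1

By (3) and Lemma 5, with probability at least $1/2$, we have $\|\bar\theta_t-\theta^*\|_{M_t}\le2$ for all $t$. The variance of coordinate $i$ of the next sample is
$$\varsigma_i^2=(M_t^{-1})_{ii}\ge\frac1{(M_t)_{ii}}\ge\Big(1+\frac{nK}{d\sigma^2}\Big)^{-1}\ge\frac{w^2}{2d}.$$
Whenever $\|\bar\theta_t-\theta^*\|_{M_t}\le2$, its mean is at most $w/\sqrt d+2\varsigma_i\le4\varsigma_i$. Thus, in every step, each sampled coordinate is negative with probability at least $\Phi(-4)/2$.

The recommended list consists of the $K$ copies whose $s$ indicates the positive coordinates. By (4), each negative coordinate costs at least $Kw/(2d)$. Sum over coordinates and steps. ∎

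### B.3 Proof of Proposition 2

With probability at least $1/4$, step 1 shows the second group and has no click. Given this, with probability at least $1/10$, step 2 shows the first group and has a click. Lemma 6 with $p=w$ then applies to the observations of the first group. We work on its event.

Note that $\sigma\sqrt\ell=o(\sqrt w)$. After $N$ observations, the score of the first group is at least
$$\frac{Y_N-O(\sigma\sqrt{N\ell})}{N+\sigma^2}\ge\frac w3.$$
As long as the second group is not shown again, its score is $O(\sigma\sqrt{\ell/K})=o(w)$. It is therefore never shown again. By (4), every later step costs at least $1/8$. ∎

### B.4 Proof of Proposition 3

There are $K$ blanks with score zero and exactly $K$ other items. Hence a nonblank item is shown if and only if its score is positive.

Popular items have attraction probability $(1+o(1))p$, and all others have $o(p)$. Targets have probability $\alpha$. Every list has total probability $O(\ell^{-10})$. Let $\nu=\sqrt p/\sigma\ge\ell^5$.

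**Step 1: with probability at least $cp$, all popular items are always shown.**

With constant probability, coordinate $0$ of $\theta_1$ exceeds $1$, and then the first item in the list is popular. It is clicked with probability at least $0.9p$. By Lemma 6, with probability at least $cp$, the number $Y$ of clicks in $N$ popular observations satisfies $Y\ge\max\{1,pN/2\}$ at all later times.

Apply Lemma 5 with $k=G+1$, $q=2p$, and $\delta=\ell^{-19}=o(p)$. Together with (3) and the Gaussian bound, it gives $|\theta_t(j,i)|=O(\ell^5/\sigma)$. Thus $\kappa_j|\theta_t(j,i)|=O(\ell^{-19})=o(p)$ for all $t,j,i$.

The vector $M_t\theta_{t+1}$ is Gaussian with mean $\sigma^{-2}B_t$ and covariance $M_t$. Its coordinate $0$ gives
$$(N+4\sigma^2)\frac{\theta_{t+1}(0)}2\ge Y-o(pN)-O(\sigma\sqrt{N\ell})=(1-o(1))Y.$$
So every popular score is at least $(1-o(1))p/2>0$. We work on this event from now on.

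**Step 2: the size of the noise.**

Let $Z_{ji}(t)$ be the sum of the $\eta$'s of the three items of pair $(j,i)$ in the first $t$ steps. The popular items enter with their signs $\pm1$, and the probe with weight $1/\ell$. Let $t_0=\lceil\ell^{20}\rceil$.

For $t\ge t_0$, Freedman's inequality shows that only $O(\ell^{-10}t)$ steps have a click, and that
$$\max_{\tau\le t}|Z_{ji}(\tau)|=O(\sqrt{pt\ell}),\qquad\Big|\sum_iZ_{ji}(t)\Big|=O(\sqrt{mpt\ell})=O(m\ell^{-3}\sqrt{pt}).\tag{6}$$

Expand $\sum_iZ_{ji}(t)^2$ one observation at a time. The popular items of scale $j$ receive $(2-o(1))mpt$ clicks, and each contributes a squared increment of $1-o(1)$. The cross terms form a martingale of size $O(\sqrt{pt\ell}\sqrt{mpt\ell})=o(mpt)$. Hence $\sum_iZ_{ji}(t)^2\ge mpt$.

The first bound in (6) now gives $\sum_i|Z_{ji}(t)|\ge cm\sqrt{pt/\ell}$. With the second bound, we obtain
$$\sum_i\max\{Z_{ji}(t),0\}\ge cm\sqrt{pt/\ell}.\tag{7}$$

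**Step 3: a formula for the sample.**

Let $T_{ji}(t)$ count the steps up to $t$ in which probe $(j,i)$ is shown. Suppose that $t\ge t_0$ and that no target has been shown after step $\lceil\lambda_0\rceil$. We claim that
$$\theta_{t+1}(j,i)=\frac{\sqrt{\lambda_j}\,Z_{ji}(t)}{\sigma(\lambda_j+2t+\ell^{-2}T_{ji}(t))}+r_{ji}(t),\qquad\sum_{j,i}|r_{ji}(t)|=O(m\nu\ell^{-3}).\tag{8}$$

Let $D$ be diagonal, with entry $(M_t)_{00}$ at coordinate $0$ and entry $1+(2t+\ell^{-2}T_{ji}(t))/\lambda_j$ at $(j,i)$. The matrix $D^{-1/2}(M_t-D)D^{-1/2}$ has three parts.

- A shown item is unobserved only in a step with a click. This gives a diagonal part of norm $O(\ell^{-10})$.
- Let $N_{ji}^\pm$ count the observations of the two popular items of a pair. The entries between $0$ and the pairs have sum of squares at most
$$\sum_{j,i}\frac{(N_{ji}^+-N_{ji}^-)^2}{N(\lambda_j+2t)}\le\frac{\max_{j,i}|N_{ji}^+-N_{ji}^-|}{2t}=O(\ell^{-10}).$$
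- The targets contribute a matrix of norm $O(K\lambda_0G\alpha^2/\sigma^2)=O(\ell^{-10})$, because $\alpha\le\ell^{-54}\sigma^2$.

Thus (5) applies with $\epsilon=O(\ell^{-5})$.

The targets contribute a vector of norm $O(\lambda_0\sqrt G\alpha/\sigma^2)=O(1)$ to $\xi_t$. Apart from this, coordinate $(j,i)$ of $\xi_t$ is $\kappa_jZ_{ji}(t)/\sigma^2$. By (6), these coordinates of $D^{-1/2}\xi_t$ are $O(\nu\sqrt\ell)$. The same holds for coordinate $0$, by Freedman's inequality and $N\ge Gt$.

By (3), (5), and the Gaussian bound, the remainder in (8) has Euclidean norm $O((\ell^{-5}\nu+1)\sqrt{G\ell})$. Its sum of absolute values is therefore $O(\ell^{-5}\nu G\sqrt\ell)=O(m\nu\ell^{-3})$.

**Step 4: the targets stay hidden.**

We argue by induction on $t\ge\lceil\lambda_0\rceil$. The induction hypothesis makes (8) available at all times from $t_0$ to $t$. Define
$$h_j(t)=\frac{\sqrt{\lambda_j}}{\sigma(\lambda_j+2t)},\qquad Q_j(t)=\sum_iT_{ji}(t)Z_{ji}(t).$$
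Since the $\lambda_j$ grow geometrically, $\sum_jh_j(t)\sqrt{pt}=O(\nu)$. Expand the denominator in (8) to first order in $\ell^{-2}$. By (6), the terms of order zero sum to $O(m\nu\ell^{-3})$, and the terms beyond first order sum to $O(m\nu\ell^{-7/2})$. Hence
$$\sum_{j,i}\theta_{t+1}(j,i)=-\ell^{-2}\sum_j\frac{h_j(t)Q_j(t)}{\lambda_j+2t}+O(m\nu\ell^{-3}).\tag{9}$$

The increment $Q_j(\tau+1)-Q_j(\tau)$ equals
$$\sum_i\mathbb 1\{\theta_{\tau+1}(j,i)>0\}Z_{ji}(\tau)+\sum_iT_{ji}(\tau+1)\big(Z_{ji}(\tau+1)-Z_{ji}(\tau)\big).$$
The second terms have predictable coefficients, and their sum is $O(t\sqrt{mpt\ell})$. The first terms with $\tau<t_0$ sum to $O(t_0m\sqrt{pt\ell})$. Both amounts are $O(tm\ell^{-3}\sqrt{pt})$.

For $\tau\ge t_0$, the signs of $\theta_{\tau+1}(j,i)$ and $Z_{ji}(\tau)$ can differ only if $h_j(\tau)|Z_{ji}(\tau)|\le2|r_{ji}(\tau)|$. Since $h_j$ is decreasing, we get
$$\frac{h_j(t)Q_j(t)}{\lambda_j+2t}\ge\frac{h_j(t)}{\lambda_j+2t}\sum_{\tau=t_0}^{t-1}\sum_i\max\{Z_{ji}(\tau),0\}-O(m\nu\ell^{-3}).$$

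The first term on the right is nonnegative for every $j$. For the scale with $\lambda_j\le t<4\lambda_j$, it is at least $cm\nu\ell^{-1/2}$ by (7). There are $O(\ell)$ scales, so (9) is at most
$$-cm\nu\ell^{-5/2}+O(m\nu\ell^{-3})<0.$$
The targets have a negative score in step $t+1$, which completes the induction.

By (4), each step without targets costs at least $(K-3G)\alpha/2\ge\ell^{-56}/4$. With probability at least $cp$, there are at least $n/2$ such steps. ∎

### B.5 Proof of Proposition 4

Let $\mu=\ell^2$, $h=\kappa/\sigma^2$, and $N_0=\sigma^2/\alpha^2$. The definitions and assumptions give
$$\ell^{18}\le m\le d-2,\qquad\tfrac12\ell^{-10}\le Kw\le\ell^{-10},\qquad h^2wN_*=\mu^2,$$
$$wN_*=(1-a)m^3\ell^{-16}\ge m^2,\qquad K\le N_0=o(N_*),\qquad\beta+\kappa\le3\alpha.$$
In particular, $h\le\mu/m$ and $N_*\ge Km^2$.

Call a step *early* if it starts with fewer than $N_0$ observations in total. Early steps produce at most $2N_0$ observations. The subscript $y$ denotes the block of coordinates $0$ and $1$. We omit time indices when we consider a single step.

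Let $N$ be the number of probe observations so far, and let $s_1,\dots,s_N$ be their directions. In this proof, $\eta_j$ is the noise of the $j$th probe observation. Define
$$P_j=\sum_{k\le j}s_k,\qquad X_j=h\sum_{k\le j}\eta_ks_k.$$
Then $\xi_u=X_N$ and $M_{uu}=I+(ma/N_*)\sum_{j\le N}s_js_j^\top$.

**Step 1: two further events of probability $1-o(1)$.**

First, Lemma 5 with $k=2$, $q=3w$, and $\delta=1/\ell$ gives $\|\xi_y\|_{M_{yy}^{-1}}\le1$ at all times. Here we use $w/\sigma^2\le\ell^{-8}$.

Second, let $\zeta_t$ be the $u$-block of $\theta_t-\bar\theta_{t-1}$. For all weights $k_t\in[0,K]$ simultaneously,
$$\Big\|\sum_tk_t\zeta_t\zeta_t^\top\Big\|\le8\ell\sum_tk_t+24Km.\tag{10}$$
To see this, fix a unit vector $z$ and put $U_t=\max\{(z^\top\zeta_t)^2-4\ell,0\}$. Then $\mathbb E_te^{U_t/4}\le1+\sqrt2/n$, so $P(\sum_tU_t>12m)\le e^{\sqrt2-3m}$. Take a union bound over a $(1/4)$-net of the sphere of size at most $9^m$. Passing from the net to the operator norm costs a factor of $2$.

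On these events, we prove by induction that every step starts with
$$N\le2N_*+K,\qquad N_{\rm target}\le2N_0,\qquad\|X_N\|\le3\mu,\qquad\|M_{uu}-I\|\le1/\ell,\tag{11}$$
where $N_{\rm target}$ counts target observations. We also prove that targets are shown only in early steps. Assume that (11) holds up to the start of the current step.

**Step 2: the sample.**

Let $D=\operatorname{diag}(M_{yy},I)$. Since $M-I\succeq0$, we have $\|M_{yy}^{-1/2}M_{yu}\|\le\|M_{uu}-I\|^{1/2}$. Thus (5) applies with $\epsilon=2/\sqrt\ell$, and (3) gives
$$\|\bar\theta_u-X_N\|=O(\mu/\sqrt\ell),\qquad\|\bar\theta-\theta^*\|_M=O(\mu).\tag{12}$$

By the Schur complement formula, $\zeta_t$ has covariance $(I+H)^{-1}$, where $0\preceq H\preceq M_{uu}-I$ and $M_{uu}-I-H$ has rank at most $2$. The trace of this covariance is $m-maN/N_*+O(ma/\ell)$. Since $\mu/\sqrt m\le a/\ell$, the sample $\theta$ satisfies
$$\|\theta_u\|=\sqrt m\Big(1-\frac{aN}{2N_*}+O(a/\ell)\Big).\tag{13}$$

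Any probe shown in this step has the direction $s\in\mathcal S$ nearest to $\theta_u/\|\theta_u\|$. Hence
$$\|\theta_u\|\,s=X_N+\zeta_t+r,\qquad\|r\|=O(\mu/\sqrt\ell).\tag{14}$$

**Step 3: the list in a step that is not early.**

The average $\bar x$ of all observed features satisfies $\|\bar x\|_{M^{-1}}\le\sigma/\sqrt{N_0}=\alpha$. It equals a multiple of $g$, with coefficient at least $1$, plus a vector of norm at most $3\alpha$. Thus $\|g\|_{M^{-1}}\le4\alpha$.

By (12) and the Gaussian bound, the quantities $g^\top\theta-w$, $\alpha\theta(1)$, and $\beta\theta(1)$ are all $O(\alpha\mu)=o(aw)$. With (13), this gives the following scores.

| Type | Score |
|---|---|
| anchor | $3w+o(aw)$ |
| safe or target | $2w+o(aw)$ |
| best probe | $2w+\frac{aw}2(1-N/N_*)+o(aw)$ |

We draw three conclusions.

- If $N\le N_*/2$, the $K$ copies of the best probe outrank the targets, so no target is shown.
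- If $N\ge2N_*$, the safe items outrank all probes. Together with $N_0=o(N_*)$ for early steps, this preserves the first bound in (11).
- The anchors fill at least the first half of the list. Hence the number of anchor observations is always at least $N-2N_0$.

**Step 4: the probes align with the noise.**

Equations (13) and (14) hold in all steps so far, including the current one. Use (10), with $k_t$ equal to the number of probes observed in step $t$. Through the end of the current step,
$$\Big\|\sum_js_js_j^\top\Big\|=O\Big(\frac{N_*\mu^2}m\Big),\qquad\|P_j\|=O\Big(\frac{N_*\mu}{\sqrt m}\Big).\tag{15}$$
The second bound follows from the first by Cauchy–Schwarz. The first gives $\|M_{uu}-I\|=O(a\mu^2)=O(\ell^{-2})$, which preserves the last bound in (11).

Take the inner products of (14) with the values of $X$ and $P$ at the start of the step, and apply the Gaussian bound. Within one step, $X$ moves by at most $h$ and $P$ by at most $K$. Therefore every probe observation satisfies
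$$s_j^\top X_{j-1}=\frac{\|X_{j-1}\|^2+o(\mu^2)}{\sqrt m}=O\Big(\frac{\mu^2}{\sqrt m}\Big),\qquad s_j^\top P_j=O\Big(\frac{N_*\mu^2}m\Big).\tag{16}$$
Both quantities are predictable. We apply Freedman's inequality, with $V=O(wN_*)$, to the identities
$$\|X_j\|^2=h^2\sum_{k\le j}\eta_k^2+2h\sum_{k\le j}\eta_ks_k^\top X_{k-1},$$
$$P_j^\top X_j=\sum_{k\le j}s_k^\top X_{k-1}+h\sum_{k\le j}\eta_ks_k^\top P_k.$$

Probes have attraction probability $w'=w+\beta/2=(1+o(1))w$, and $\eta_k^2=w'(1-w')+(1-2w')\eta_k$. So the first sum in the first identity contributes $\mu^2(j/N_*+o(1))$. The second contributes $O(\mu^3\sqrt{\ell/m})=o(\mu^2)$. Thus
$$\|X_j\|^2=\mu^2(j/N_*+o(1)),$$
which preserves the third bound in (11).

In the second identity, the martingale term is $O(N_*\mu^3\sqrt\ell/m)=o(N_*\mu^2/\sqrt m)$. Summing (16) gives
$$P_N^\top X_N=\frac{N_*\mu^2}{\sqrt m}\Big(\frac{N^2}{2N_*^2}+o(1)\Big).$$
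By (12) and (15), if the step starts with $N\ge N_*/2$, then
$$P_N^\top\bar\theta_u\ge\frac{N_*\mu^2}{9\sqrt m}.\tag{17}$$

**Step 5: coordinate $1$ is underestimated.**

Suppose that $N\ge N_*/2$. The $y$-block of (3) reads
$$M_{yy}(\bar\theta-\theta^*)_y=(\xi-\theta^*)_y-h\,(P_N^\top\bar\theta_u)\,(1/4,\beta)^\top.\tag{18}$$
The anchor count gives $M_{00}\ge9N/(16\sigma^2)$. Since $\alpha N_0/(\beta N_*)=\sqrt{N_0/N_*}=o(1)$,
$$\frac{M_{01}}4=\frac{\beta N+2\alpha N_{\rm target}}{16\sigma^2}\le\frac29\beta M_{00},\qquad M_{11}=1+\frac N{N_*}+\frac{N_{\rm target}}{N_0}\le6.$$
Therefore coordinate $1$ of $M_{yy}^{-1}(1/4,\beta)^\top$ is
$$\frac{\beta M_{00}-M_{01}/4}{\det M_{yy}}\ge\frac{7\beta}{9M_{11}}\ge\frac\beta8.$$
By Step 1, coordinate $1$ of $M_{yy}^{-1}(\xi-\theta^*)_y$ is at most $2$. Since $h\beta N_*=\sqrt{ma}$, equations (17) and (18) give
$$\bar\theta(1)\le3-\frac{\sqrt a\,\mu^2}{72}=3-\frac\ell{72}.$$
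The sampling noise in this coordinate is $O(\sqrt\ell)$, so $\theta(1)<0$. The $K$ safe items outrank the targets.

With Step 3, this shows that targets appear only in early steps. The second bound in (11) is preserved, and the induction is complete.

**Step 6: the regret.**

The assumptions imply $d\ge\ell^{19}$. Hence $N_0/K\le2m\ell^{18}=o(d^2)=o(n)$. A step without a click produces $K$ observations, and each step has a click with probability $o(1)$. With probability $1-o(1)$, at most $n/2$ steps are therefore early. By (4), every other step costs at least $\lfloor K/2\rfloor\alpha/4\ge\ell^{-19}/24$. ∎

### B.6 Conclude the Proof

For part (a), let $\sigma\le\ell^{-15}\sigma_c$. If $K\sigma^2\le\ell^{-2}$, Proposition 2 applies. Otherwise there are two cases.

- If $K>d$, then $\sigma\le\sqrt2\,\ell^{-15}\le\ell^{-14}$, and Proposition 3 applies.
- If $K\le d$, then $K\sigma^2\le2d\ell^{-30}\le d\ell^{-21}$, and Proposition 4 applies.

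In every case, $R(n)\ge n\ell^{-75}$ for large $n$.

For part (b), we have $\sigma\ge1/n$ and $K\sigma^2/d\ge\ell^{-30}$. Proposition 1 gives
$$\mathcal R(\sigma)\ge c\min\Big\{n,\ \sigma d\sqrt{nK},\ \frac{nK\sigma^2}{d\ell}\Big\}\ge c\min\{n\ell^{-31},\ \sigma d\sqrt{nK}\}.\qquad∎$$
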